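# Worst-case distortion risk measures under k-wise symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry of a loss can lower the mean–variance bound on its distortion risk measure. We ask how much of this gain survives in a portfolio of $n$ assets with known covariance when only groups of $k$ assets are known to be jointly symmetric. For equal weights, equal variances and a common correlation in $[0,1/2]$, the answer is governed by $k/D$, where $D$ is the diversification ratio. For VaR, RVaR and CVaR at a fixed level above $1/2$, and $3\le k\le n/2$, the ratio of the gain realized to the gain lost has exact order $k^2/D^2$. When such assets are uncorrelated, symmetry of all marginals of dimension $o(\sqrt n)$ therefore gives no asymptotic improvement, while dimensions much larger than $\sqrt n$ give all of it. The same two limits hold for Lipschitz distortions with a non-trivial convex envelope. Our upper bounds apply to arbitrary weights and covariances.

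*Keywords:* Risk analysis; Distortion function; Moment uncertainty; Symmetry; Polynomial method

## 1. Introduction

Risk bounds based on two moments are conservative, and shape information is the usual remedy. At the 99% level, the worst-case value-at-risk (VaR) lies 9.95 standard deviations above the mean. If the loss is symmetric, the figure is 7.07. For a large portfolio, however, shape information may be available only for small groups of assets. It then matters how large the groups must be before the smaller figure is approximately justified.

We study the problem

$$\sup_{X}\ M_\phi(w^\top X)\qquad\text{subject to}\qquad X\in\mathcal P_k(\mu,\Sigma).\tag{1}$$

Here $M_\phi$ is a distortion risk measure (DRM), and $\mathcal P_k(\mu,\Sigma)$ consists of the random vectors in $\mathbb R^n$ with mean $\mu$ and covariance $\Sigma$ whose $k$-dimensional marginals are all centrally symmetric. We write the optimal value as $w^\top\mu+W_k\sqrt{w^\top\Sigma w}$.

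The univariate problem is well understood. El Ghaoui et al. (2003) treat VaR, Chen et al. (2011) conditional VaR (CVaR), and Li et al. (2018) range VaR (RVaR), with and without symmetry. Shao & Zhang (2023) study, for general distortions, the standardized worst-case value $U$ without symmetry and the value $V$ with it. Their portfolio bound (Corollary 2.3 there) uses $U$. Zhao et al. (2026) and Liu et al. (2026) add unimodality or Wasserstein constraints, again imposing the shape on a scalar loss. For vectors, the projection theorems of Popescu (2007) and Yu et al. (2009) cover the cases of no symmetry and full central symmetry. Rubin & Sellke (1986) show that every centered law is the law of a sum of two symmetric variables, but they prescribe no covariance. For $k<n$, the published results that we know give only $V\le W_k\le U$.

We locate $W_k$ in this interval in terms of the diversification ratio $D$. Call a portfolio *homogeneous* if it has equal weights, equal variances and a common correlation in $[0,1/2]$. There are two contributions.

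(1) We show how little the bound of Shao and Zhang can be improved. For homogeneous portfolios, and any Lipschitz distortion with a non-trivial convex envelope, we construct $k$-wise symmetric vectors whose risk is within $O(k^2/D^2)$ of $U$.

(2) We prove upper bounds for every portfolio, and obtain matching rates on both sides of the threshold. For VaR, RVaR and CVaR at a fixed level above $1/2$, homogeneous portfolios and $3\le k\le n/2$,

$$\frac{U-W_k}{W_k-V}\asymp\frac{k^2}{D^2}.\tag{2}$$

Several tools come from complexity theory. For centered $X$, our condition says that $X$ and $-X$ are $k$-wise indistinguishable. For bits, Bogdanov et al. (2016) relate that notion to approximate degree, where a square-root threshold goes back to Nisan & Szegedy (1994). Our upper bounds apply the polynomial method of Beals et al. (2001) to an operator of Kothari & O'Donnell (2023). Our main construction interpolates at square nodes, as does Špalek (2008). The additional difficulties here are that the losses are unbounded, the covariance must be matched exactly, and the sum must nearly follow a prescribed real law.

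Section 2 contains the main results, Section 3 illustrates them, and Section 4 concludes. The technical lemmas are proved in the Appendices.

## 2. Main results

We work on an atomless probability space, and positive values represent losses. Let $\mathcal P(0,1)$ be the class of random variables with mean zero and variance one, and let $\mathcal P_S(0,1)$ be its symmetric members. Positive constants $c,C$ may change between occurrences. Unless stated otherwise they depend only on $\phi$. We write $a\asymp b$ for $cb\le a\le Cb$.

**Definition 1** (Distortion risk measure). For a right-continuous distortion function $\phi$, put $M_\phi(S)=\int_0^1F_S^{-1}(u)\,d\phi(u)$. Let $\phi_*$ be the convex envelope of $\phi$, and let $\mathcal L$ be the class of Lipschitz distortions for which $\phi_*$ is not the identity. A *tail measure* is one of $\mathrm{VaR}_\alpha$, $\mathrm{RVaR}_{\alpha,\alpha'}$ and $\mathrm{CVaR}_\alpha$, where $1/2<\alpha<\alpha'<1$.

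**Definition 2** ($k$-wise symmetry). Let $1\le k\le n$. A vector $X$ with mean $\mu$ is *$k$-wise symmetric* if $(X_i-\mu_i)_{i\in A}$ and $(\mu_i-X_i)_{i\in A}$ have the same law whenever $|A|\le k$.

We assume $w^\top\Sigma w>0$ and normalize throughout so that

$$\mu=0,\qquad w^\top\Sigma w=1,\qquad S=w^\top X,\qquad \beta=\Sigma w .$$

A law is *feasible* if it is the law of $S$ for some $X\in\mathcal P_k(0,\Sigma)$. Thus $W_k$ is the supremum of $M_\phi$ over feasible laws. The values $U$ and $V$ are its suprema over $\mathcal P(0,1)$ and $\mathcal P_S(0,1)$.

Every law in $\mathcal P_S(0,1)$ is feasible: add to $\beta S$ an independent centered Gaussian vector with covariance $\Sigma-\beta\beta^\top$. Hence $V=W_n\le W_k\le U$.

**Definition 3** (Diversification ratio; Choueifaty & Coignard, 2008). Under this normalization, $D=\sum_i|w_i|\sqrt{\Sigma_{ii}}$.

A homogeneous portfolio with $n\ge2$ and correlation $\rho\in[0,1/2]$ has

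$$D^2=\frac{n}{1+(n-1)\rho}\in[4/3,\,n].$$

For such portfolios we take $w=\mathbf 1/n$, so that $\beta=\mathbf 1$ and $\Sigma_{ii}=D^2$.

We use two known results. First, for $\phi\in\mathcal L$ we have $M_\phi\le M_{\phi_*}$ and $U=\|\phi_*'-1\|_2$. The value $U$ is attained by the variable $S_*$ with quantile function $(\phi_*'-1)/U$ (Shao & Zhang, 2023, Theorem 2.1). This variable is bounded, because $\phi_*$ is Lipschitz.

Second, the three tail measures satisfy $\mathrm{VaR}_\alpha\le\mathrm{RVaR}_{\alpha,\alpha'}\le\mathrm{CVaR}_\alpha$ and share the values

$$U=\sqrt{\frac{\alpha}{1-\alpha}},\qquad V=\frac1{\sqrt{2(1-\alpha)}}$$

(Li et al., 2018). It therefore suffices to prove their upper bounds for CVaR and their lower bounds for VaR.

### 2.1. Upper bounds for arbitrary portfolios

Lemma A.1 supplies a random variable $Q\ge0$ with $\mathbb EQ=D^2$ and, for each $u>0$ and integer $m\ge1$, a variable $G_{u,m}\in[-1,1]$ satisfying

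$$|G_{u,m}-\sin(uS)|\le 2(1+u|S|)^2\,\frac{u^2Q}{m^2}.\tag{3}$$

The variable $G_{u,m}$ is a finite sum of bounded odd functions of at most $m$ coordinates each. Consequently, $k$-wise symmetry gives

$$\mathbb E\,G_{u,k}=0,\qquad\text{and}\qquad \mathbb E[S^2G_{u,k-2}]=0\ \text{ if }k\ge3 .\tag{4}$$

**Proposition 2.1** (Tail measures). *For every tail measure and all $w,\Sigma,k$,*

$$W_k\le V\left(1+220\,\frac{D^2}{k^2}\right).$$

**Proof.** Put $g(s)=s^2+s-\sin(\pi s)/\pi$. Clearly $g\ge0$ on $[0,\infty)$. On $[-1/2,0]$ we have $g(s)\ge s^2-\pi^2|s|^3/6\ge0$. Since $g(-1-s)=g(s)$, the function is nonnegative everywhere. Also $g(s)-4(s-\frac12)=g(1-s)$, so

$$\left(s-\tfrac12\right)_+\le\frac14\left(s^2+s-\frac{\sin\pi s}{\pi}\right).\tag{5}$$

If $|s|\ge7/3$, both $s^2+s$ and $s^2-3s+2$ exceed $1/\pi$. In that range (5) remains true when $\sin\pi s$ is replaced by any number in $[-1,1]$.

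Set $s=S/V$ and $u=\pi/V$. For $|s|\le7/3$, apply (3) and note that $2(1+7\pi/3)^2<140$. In both ranges we obtain

$$\left(\frac SV-\frac12\right)_+\le\frac14\left(\frac{S^2}{V^2}+\frac SV-\frac{G_{u,k}}\pi\right)+\frac{35\pi Q}{V^2k^2}.$$

Take expectations, and use (4) and $1/(1-\alpha)=2V^2$:

$$\mathrm{CVaR}_\alpha(S)\le\frac V2+\frac{\mathbb E(S-V/2)_+}{1-\alpha}\le V+70\pi V\frac{D^2}{k^2}.\qquad\square$$

**Proposition 2.2** (Lipschitz distortions). *Fix $\phi\in\mathcal L$. Along any sequence of instances of (1) with $k/D\to\infty$, we have $W_k\to V$.*

**Proof.** By (3), (4) and Chebyshev's inequality, every feasible $S$ satisfies

$$|\mathbb E\sin(uS)|\le2(1+ut)^2u^2D^2/k^2+2/t^2\qquad(u,t>0).$$

Choose asymptotic maximizers along the sequence. They are tight, and any subsequential limit $S_\infty$ has a real characteristic function. It is therefore symmetric, with variance $v\le1$.

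The second moments are bounded, so the convergence also holds in the 1-Wasserstein distance. The functional $M_\phi$ is Lipschitz in that distance. It remains to show $M_\phi(S_\infty)\le V$.

With probability $\varepsilon$, replace $S_\infty$ by $\pm t$ with a fair sign, where $\varepsilon t^2=1-(1-\varepsilon)v$. The result lies in $\mathcal P_S(0,1)$ and tends to $S_\infty$ in the same distance as $\varepsilon\to0$. $\square$

**Proposition 2.3** (A guaranteed improvement). *Let $\phi\in\mathcal L$ satisfy $\int_0^1(\phi_*'-1)^3\,du\ne0$, or let $M_\phi$ be a tail measure. For all $w,\Sigma$ and $k\ge3$,*

$$U-W_k\ge c\min\{1,k^2/D^2\}.$$

**Proof.** For CVaR, $\mathbb ES_*^3=(2\alpha-1)/\sqrt{\alpha(1-\alpha)}\ne0$, so it suffices to treat the first case. Put $\gamma=\mathbb ES_*^3$, and choose $R\ge1$ with $|S_*|\le R$. Couple $S_*$ comonotonically with a feasible $S$, and let $\varepsilon=\mathbb E(S-S_*)^2$. Then

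$$M_\phi(S)\le M_{\phi_*}(S)=U\,\mathbb E[SS_*]=U(1-\varepsilon/2).\tag{6}$$

Let $0<u\le1$ and $G=G_{u,k-2}$. On $\{|S|\le2R\}$, inequality (3) and $k-2\ge k/3$ give

$$|S^2G-uS_*^3|\le C\left(u^2Q/k^2+u^3+u|S-S_*|\right).$$

On $\{|S|>2R\}$, the left side is at most $S^2+R^3\le(4+R)(S-S_*)^2$. By (4),

$$u|\gamma|\le C\left(u^2D^2/k^2+u^3+u\sqrt\varepsilon+\varepsilon\right).$$

Take $u=c_0\min\{1,k^2/D^2\}$, with $c_0$ so small that the first two terms contribute at most $u|\gamma|/2$. Then either $\sqrt\varepsilon\ge c$ or $\varepsilon\ge cu$. Substitution in (6) finishes the proof. $\square$

### 2.2. Lower bounds

For a signed measure $\omega$ on a Euclidean space, put $\|\omega\|_*=\int(1+|x|^2)\,d|\omega|$. For a positive measure $\omega$ on $\mathbb R$, let $[\omega]$ be the law obtained by normalizing its mass to one and then rescaling to second moment one. For $y\in\mathbb R^n$, write

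$$\bar y=\frac1n\sum_iy_i,\qquad N(y)=\frac1n\sum_i(y_i-\bar y)^2 .$$

**Proposition 2.4** (The mean–covariance bound is nearly attained). *Let $\phi\in\mathcal L$, or let $M_\phi$ be a tail measure.*

*(i) For a homogeneous portfolio, $U-W_k\le Ck^2/D^2$.*

*(ii) For any $w$ and any $\Sigma\succeq\mathrm{diag}(d_1^2,\dots,d_n^2)$ with all $d_i>0$,*

$$U-W_k\le C\Lambda_k,\qquad\text{where }\ \Lambda_k=\max_{|A|\le k}\sum_{i\in A}\frac{|\beta_i|}{d_i}.$$

**Proof.** Since $W_k\ge V$, we may assume that $k/D$, respectively $\Lambda_k$, is smaller than a suitable constant. Fix $R\ge1$. We claim that every law $\nu$ on $[-R,R]$ with mean zero and variance one admits a measure $\omega\ge0$ such that

$$[\nu+\omega]\text{ is feasible}\qquad\text{and}\qquad\|\omega\|_*\le\varepsilon .\tag{7}$$

Here $\varepsilon=C_Rk^2/D^2$ in case (i), and $\varepsilon=C_R\Lambda_k$ in case (ii).

In case (i), this is Lemma B.4. In case (ii), take $\omega$ from Lemma B.1(ii) with $b=10\Lambda_k$, and let $S\sim[\nu+\omega]$. The second moment before rescaling is at least $1/2$, so the characteristic function of $S$ is real on $[-7\Lambda_k,7\Lambda_k]$. In particular, $\mathbb ES=0$.

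Let $Z$ be the vector of Lemma B.2 with $\tau_i=d_i/\sqrt{12}$. Let $Z'$ be centered Gaussian with covariance $\Pi(\Sigma-\mathrm{diag}(d_i^2))\Pi^\top$, where $\Pi=I-\beta w^\top$. Take $S,Z,Z'$ independent. Then $X=\beta S+Z+Z'$ satisfies $w^\top X=S$ and has covariance $\beta\beta^\top+\Pi\Sigma\Pi^\top=\Sigma$.

Since $|w_i|d_i\le1$, we have $\sum_{i\in A}\beta_iw_i\le\Lambda_k\le1/2$ for $|A|\le k$. Let $t$ have at most $k$ nonzero entries. By Lemma B.2, either $\mathbb Ee^{\mathrm it^\top Z}=0$ or $|\beta^\top t|\le7\Lambda_k$. In both cases $\mathbb Ee^{\mathrm it^\top X}$ is real. Thus $X$ is $k$-wise symmetric, and (7) holds.

For $\phi\in\mathcal L$, let $\nu$ be the law of $S_*$. The 1-Wasserstein distance between $\nu$ and $[\nu+\omega]$ is $O(\varepsilon)$, so $W_k\ge U-C\varepsilon$.

For VaR, put $p=(1-\alpha)(1+2\varepsilon)\le1/2$. Let $\nu$ have mass $p$ at $\sqrt{(1-p)/p}$ and its remaining mass at $-\sqrt{p/(1-p)}$. The choice $R=U$ is admissible. Under $[\nu+\omega]$, the upper atom has mass at least $p/(1+\varepsilon)>1-\alpha$. Therefore

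$$W_k\ge\sqrt{\frac{1-p}{p(1+\varepsilon)}}\ge U-C\varepsilon.\qquad\square$$

**Proposition 2.5** (The symmetric bound is exceeded). *For a tail measure, a homogeneous portfolio and $k\le n/2$,*

$$W_k-V\ge c\min\{1,D^2/k^2\}.$$

**Proof.** Apply Lemma B.1(ii) to $\nu=\frac13\delta_1+\frac23\delta_{-1/2}$, with an absolute constant $b$ so small that $\|\omega\|_*\le1/30$. Let $T$ have law proportional to $\nu+\omega$, and put $p_0=\mathbb P(T\ge1)$. Then

$$2p_0-\mathbb ET^2\ge\frac{1/6-1/30}{1+1/30}>\frac18 .$$

Let $Y^0=T\mathbf 1+Z$, with an independent $Z$ from Lemma B.2 and all $\tau_i=2k/b$. That lemma shows that $Y^0$ is $k$-wise symmetric. It is also exchangeable, and $\mathbb EN(Y^0)\le48k^2/b^2$.

Put $\varepsilon=c_0\min\{1,D^2/k^2\}$ and $q=1-\alpha+\varepsilon/32-\varepsilon p_0$. For small $c_0$, we have $q\ge(1-\alpha)/2$ and $\varepsilon+2q\le1$. Let $Y$ equal $Y^0$ with probability $\varepsilon$, each of $\pm\mathbf 1$ with probability $q$, and $0$ otherwise. Then $\mathbb P(\bar Y\ge1)>1-\alpha$, and

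$$1-\alpha\le v:=\mathbb E\bar Y^2\le2(1-\alpha)-\varepsilon/16 .$$

For small $c_0$ we also have $\mathbb EN(Y)\le48c_0D^2/b^2\le vD^2/4$. By Lemma B.3, the law of $\bar Y/\sqrt v$ is feasible. Its VaR is at least $v^{-1/2}\ge V+c\varepsilon$. $\square$

### 2.3. The threshold

**Theorem 2.1** (Lipschitz distortions). *Fix $\phi\in\mathcal L$ and consider homogeneous portfolios. Then $W_k\to U$ as $k/D\to0$, and $W_k\to V$ as $k/D\to\infty$. If $\int_0^1(\phi_*'-1)^3\,du\ne0$ and $3\le k\le n$, then*

$$U-W_k\asymp\min\{1,k^2/D^2\}.$$

**Proof.** Combine Propositions 2.2, 2.3 and 2.4(i) with $V\le W_k\le U$. $\square$

**Theorem 2.2** (VaR, RVaR and CVaR). *Fix a tail measure. For homogeneous portfolios and $3\le k\le n/2$,*

$$U-W_k\asymp\min\left\{1,\frac{k^2}{D^2}\right\},\qquad W_k-V\asymp\min\left\{1,\frac{D^2}{k^2}\right\}.$$

*In particular, (2) holds.*

**Proof.** Both differences are at most $U-V$. The first estimate follows from Propositions 2.3 and 2.4(i), and the second from Propositions 2.1 and 2.5. $\square$

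## 3. Applications and illustrations

Consider CVaR at level $0.99$, so that $U\approx9.95$ and $V\approx7.07$.

**Example 3.1** (Uncorrelated assets). A homogeneous portfolio with $\rho=0$ has $D=\sqrt n$. Theorem 2.2 gives the following orders as $n\to\infty$.

| Size $k$ of the symmetric groups | $U-W_k$ | $W_k-V$ |
|---|---|---|
| $3$ | $1/n$ | $1$ |
| $n^{1/4}$ | $1/\sqrt n$ | $1$ |
| $\sqrt n$ | $1$ | $1$ |
| $n^{3/4}$ | $1$ | $1/\sqrt n$ |
| $n/2$ | $1$ | $1/n$ |

**Example 3.2** (A common factor). A homogeneous portfolio with $\rho=1/4$ has $D\le2$ in every dimension. Proposition 2.1 gives $W_{100}\le7.70$ for all $n\ge100$. Groups of a fixed size thus secure most of the gain.

**Example 3.3** (Hedged factors). Let $\Sigma=BB^\top+\mathrm{diag}(d_i^2)$, with $0<\Sigma_{ii}\le Kd_i^2$ for a fixed $K$. Suppose that $B^\top w=0$ and that the numbers $|w_i|d_i$ are equal. Then $\Lambda_k=k/\sqrt n$ and $D\le\sqrt{Kn}$. By Propositions 2.1 and 2.4(ii), the threshold is again of order $\sqrt n$, although the assets may be strongly correlated.

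## 4. Conclusions

For homogeneous portfolios, the mean–covariance bound on VaR, RVaR and CVaR can be improved appreciably by symmetry only when the symmetric groups have size at least of order $D$. At a fixed level above $1/2$ and for $3\le k\le n/2$, we have determined the distances to both classical bounds up to constants. These constants depend on the level and have not been optimized. For general weights and covariances, our upper and lower bounds need not match.

## Appendix A. An odd approximation of the sine

The operator and test vector below, and the use of their spectral measure, are due to Kothari & O'Donnell (2023). We need a second-order bound on the bias, and give the whole argument.

**Lemma A.1.** *There is $Q\ge0$ with $\mathbb EQ=D^2$ and the following property. For every $u>0$ and integer $m\ge1$, there is a finite sum $G_{u,m}$ of bounded odd functions, each of at most $m$ coordinates of $X$, such that $|G_{u,m}|\le1$ and (3) holds almost surely.*

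**Proof.** Discard the coordinates with $w_j\Sigma_{jj}=0$. Put

$$p_j=\frac{|w_j|\sqrt{\Sigma_{jj}}}{D},\qquad Q=\sum_j\frac{w_j^2X_j^2}{p_j},\qquad z_j=\frac{uw_jX_j}{2mp_j}.$$

Then $\sum_jp_j=1$ and $\mathbb EQ=D^2$. Fix a value of $X$, and write

$$y=uS,\qquad a=\sum_jp_jz_j=\frac y{2m},\qquad q=\sum_jp_jz_j^2=\frac{u^2Q}{4m^2}.$$

Use the inner product $\langle f,g\rangle=\sum_jp_j\overline{f_j}g_j$. The reflection $\mathcal Rf=2\langle\mathbf 1,f\rangle\mathbf 1-f$ is unitary. So is the diagonal operator $\Theta$ with entries $(1+\mathrm iz_j)/(1-\mathrm iz_j)$. Define

$$\mathcal U=\mathcal R\Theta,\qquad G_{u,m}=\operatorname{Im}\langle\mathbf 1,\mathcal U^m\mathbf 1\rangle\in[-1,1].$$

The inner product expands as a fixed real linear combination of products of $m$ entries of $\Theta$. Replacing $X$ by $-X$ conjugates each product. Hence $G_{u,m}$ has the required form.

By continuity, it suffices to prove (3) when $a\ne0$. The vector $v=\mathbf 1-\mathrm iz$ satisfies

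$$(\mathcal U-I)v=2\mathrm ia\mathbf 1 .$$

Let $P_\theta$ project onto the eigenspace of $\mathcal U$ for $e^{\mathrm i\theta}$, where $0\le\theta<2\pi$. The identity gives $P_0\mathbf 1=0$ and, for $\theta\ne0$,

$$P_\theta v=(\xi-\mathrm ia)P_\theta\mathbf 1,\qquad \xi=a\cot(\theta/2),\qquad e^{\mathrm i\theta}=\frac{\xi+\mathrm ia}{\xi-\mathrm ia}.$$

Let $\mathsf E$ denote averaging over $\theta$ with weights $\|P_\theta\mathbf 1\|^2$. From $\langle\mathbf 1,v\rangle=1-\mathrm ia$ and $\|v\|^2=1+q$ we obtain

$$\mathsf E\,\xi=1,\qquad\mathsf E(\xi-1)^2\le q-a^2.\tag{A.1}$$

Moreover $G_{u,m}=\mathsf EH(\xi)$, where $H(\xi)=\operatorname{Im}\big[\big((\xi+\mathrm ia)/(\xi-\mathrm ia)\big)^m\big]$.

For $\xi\ge1/2$ we have $H=\sin\psi$, with $\psi(\xi)=2m\arctan(a/\xi)$. There $|\psi'|\le4|y|$ and $|\psi''|\le16|y|$, so $|H''|\le16(y^2+|y|)$. For $\xi<1/2$, use $|H|\le1$, $|H'(1)|\le|y|$ and $|\xi-1|>1/2$. In both cases,

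$$|H(\xi)-H(1)-H'(1)(\xi-1)|\le8(1+|y|)^2(\xi-1)^2 .$$

Finally, $|H(1)-\sin y|\le2m|\arctan a-a|\le|y|a^2/3$. Together with (A.1), these estimates give $|G_{u,m}-\sin y|\le8(1+|y|)^2q$, which is (3). $\square$

## Appendix B. Constructions

### B1. Some preliminaries

Write $\hat\nu$ for the Fourier transform of a measure $\nu$, and $\check\nu$ for its reflection about zero. The first two lemmas build on the classical fact that distinct characteristic functions can agree on an interval (Feller, 1971, Chapter XV).

**Lemma B.1.** *Let $0<b\le1$.*

*(i) Let $l\in\{3,4\}$. Suppose that a signed measure $\kappa$ on $[-B,B]$ has total variation at most $B$ and annihilates polynomials of degree less than $l$. Then there is a signed measure $\vartheta$ with $\hat\vartheta=\hat\kappa$ on $[-b,b]$ and $\|\vartheta\|_*\le C_Bb^{l-2}$.*

*(ii) For every centered law $\nu$ on $[-R,R]$, there is $\omega\ge0$ with $\|\omega\|_*\le C_Rb$ such that $\hat\nu+\hat\omega$ is real on $[-b,b]$.*

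**Proof.** (i) Fix a real even Schwartz function $K$ with $\hat K=1$ on $[-1,1]$. Let $\vartheta$ have density $s\mapsto\int bK(b(s-v))\,d\kappa(v)$. Then $\hat\vartheta(u)=\hat K(u/b)\hat\kappa(u)$. Taylor expansion in $v$ bounds the absolute value of the density by $C_Bb^{l+1}(1+b|s|)^{-4}$. Integrating against $1+s^2$ gives the claim.

(ii) Apply (i) with $l=3$ and $\kappa=\nu-\check\nu$. The resulting $\vartheta$ is odd, so its negative part $\omega$ satisfies $\check\omega-\omega=\vartheta$. Thus $(\nu+\omega)-(\check\nu+\check\omega)=\kappa-\vartheta$, whose transform vanishes on $[-b,b]$. $\square$

Let $\zeta_1,\dots,\zeta_n$ be independent, with density proportional to $(\sin(x/4)/x)^4$. They are symmetric with variance 12, and their characteristic function vanishes outside $[-1,1]$.

**Lemma B.2.** *Let $Z=(I-\beta w^\top)(\tau_i\zeta_i)_{i\le n}$, with $\tau_i>0$. Then $Z$ is centrally symmetric and $w^\top Z=0$. Suppose that $t$ is supported on a set $A$ with $\sum_{i\in A}\beta_iw_i\le1/2$. Then*

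$$\mathbb Ee^{\mathrm it^\top Z}\ne0\quad\Longrightarrow\quad|\beta^\top t|\le2\sum_{i\in A}|\beta_i|/\tau_i .$$

*For a homogeneous portfolio with all $\tau_i=\tau$ and $|A|\le k\le n/2$, this gives $|\sum_it_i|\le2k/\tau$. In that case $\mathbb EN(Z)\le12\tau^2$.*

**Proof.** The first assertions follow from the symmetry of the $\zeta_i$ and from $w^\top\beta=1$. Put $u=\beta^\top t$. Since $t^\top Z=\sum_i\tau_i(t_i-uw_i)\zeta_i$, a nonzero characteristic function forces $|t_i-uw_i|\le1/\tau_i$ for every $i$. Now use

$$u\Big(1-\sum_{i\in A}\beta_iw_i\Big)=\sum_{i\in A}\beta_i(t_i-uw_i).$$

In the homogeneous case, $\beta_iw_i=1/n$ and $Z=\tau(\zeta-\bar\zeta\mathbf 1)$. $\square$

**Lemma B.3.** *Consider a homogeneous portfolio. Let $Y$ be centered, exchangeable and $k$-wise symmetric, with $0<v=\mathbb E\bar Y^2<\infty$ and $\mathbb EN(Y)\le vD^2/4$. Then the law of $\bar Y/\sqrt v$ is feasible.*

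**Proof.** With $\Pi=I-\mathbf 1\mathbf 1^\top/n$,

$$\Sigma=\mathbf 1\mathbf 1^\top+\frac{n(D^2-1)}{n-1}\Pi,\qquad\operatorname{Cov}(Y/\sqrt v)=\mathbf 1\mathbf 1^\top+\frac{n\,\mathbb EN(Y)}{(n-1)v}\Pi .$$

Since $D^2/4\le D^2-1$, the difference is a nonnegative multiple of $\Pi$. Add an independent centered Gaussian vector with this covariance. Doing so preserves both the average and $k$-wise symmetry. $\square$

### B2. The main construction

The noise of Lemma B.2 alone gives an error of order $k/D$. To reach $k^2/D^2$, we also let a random subset of coordinates carry the sum. The $k$-dimensional marginals depend polynomially on the size of that subset.

**Lemma B.4.** *For every $R\ge1$ there are $c_R,C_R>0$ with the following property. Let the portfolio be homogeneous, with $\eta=k/D\le c_R$. Let $\nu$ be a law on $[-R,R]$ with mean zero and variance one. Then $[\nu+\omega]$ is feasible for some $\omega\ge0$ with $\|\omega\|_*\le C_R\eta^2$.*

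**Proof.** Constants in this proof depend only on $R$. Set

$$B=2R+5,\quad h=\frac{D^2}{16(B+1)n},\quad\tau=\frac D{20},\quad b=\frac{2k}\tau=40\eta,\quad L=h\left\lfloor\frac n{k^2}\right\rfloor,$$

and let $\Gamma=\{0,h,\dots,nh\}$. Recall that $D^2\le n$, so $h\le1$. For small $c_R$ we have $k\le n/2$, $b\le1$ and

$$L\ge\frac1{32(B+1)\eta^2}\ge2B .$$

The points $L,4L,\dots,k^2L$ belong to $\Gamma$.

*Step 1: a family of vectors.* For $s\in\mathbb R$ and $r=jh\in\Gamma$, put

$$Y_{s,r}=s\mathbf 1+nh\,\mathbf 1_J+Z .$$

Here $J$ is a uniform $j$-element subset of $\{1,\dots,n\}$, and $Z$ is an independent vector from Lemma B.2 with all $\tau_i=\tau$. The vector $Y_{s,r}$ is exchangeable, and

$$\bar Y_{s,r}=s+r,\qquad\mathbb EN(Y_{s,r})\le nhr+12\tau^2.\tag{B.1}$$

If $t$ is supported on $A$, with $|A|\le k$, then

$$\mathbb Ee^{\mathrm inh\,t^\top\mathbf 1_J}=\sum_{A'\subseteq A}\frac{\binom j{|A'|}}{\binom n{|A'|}}\prod_{i\in A'}(e^{\mathrm inht_i}-1).$$

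This is a polynomial of degree at most $k$ in $r$. By Lemma B.2, the function $(s,r)\mapsto\mathbb Ee^{\mathrm it^\top Y_{s,r}}$ is therefore either zero or of the form

$$e^{\mathrm ius}P(r),\qquad|u|\le b,\quad\deg P\le k.\tag{B.2}$$

Two mixing laws for $(s,r)$ that agree on all functions (B.2) thus produce the same $k$-dimensional marginals.

*Step 2: rounding to the lattice.* We use dithered rounding (Gray & Stockham, 1993). Let $T$ be a sum of five independent uniform variables on $[0,1]$. For $x\in[-R,R]$, put

$$y=(x+R)/h,\qquad r=h\lfloor y+T\rfloor,\qquad s=x-r .$$

Then $r\in\Gamma\cap[0,B]$ and $|s|\le B$.

The first five moments of $s$ do not depend on $x$. To see this, let $f$ be the density of a sum of six such uniform variables. Then $\mathbb P(\lfloor y+T\rfloor=j)=f(j+1-y)$, so

$$\mathbb Es^m=\sum_{j\in\mathbb Z}(pf)(j+1-y),\qquad p(v)=(-R-h(v-1))^m .$$

The right side is continuous and 1-periodic in $y$. For $m\le5$ its nonconstant Fourier coefficients vanish, because $\hat f$ has zeros of order six on $2\pi\mathbb Z\setminus\{0\}$.

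It follows that $\mathbb E[s^mr^l]=\mathbb E[s^m(x-s)^l]$ is a polynomial of degree at most two in $x$ whenever $m\le3$ and $l\le2$. Let $\lambda_1$ and $\lambda_2$ be the laws of $(s,r)$ when $x\sim\nu$ and $x\sim\check\nu$, respectively. Put $\lambda=\lambda_1-\lambda_2$. Since $\nu$ and $\check\nu$ have the same first two moments,

$$\int s^mr^l\,d\lambda=0\qquad(0\le m\le3,\ 0\le l\le2).\tag{B.3}$$

*Step 3: a small correction.* Take $r_0=0$, $r_1=h\lceil1/h\rceil\in[1,2]$ and $r_2=2r_1$. Let $\ell_0,\ell_1,\ell_2$ be the quadratic Lagrange basis for these points. These polynomials are bounded by a constant on $[0,B]$.

For $r\in[0,B]$ and $\deg P\le k$, interpolation at $r_0,r_1,r_2,L,4L,\dots,k^2L$ gives

$$P(r)=\sum_{l=0}^2\ell_l(r)P(r_l)+\int P\,d\chi_r,\tag{B.4}$$

where the signed measure $\chi_r$ has weights

$$\chi_r\{r_l\}=\ell_l(r)\left(\prod_{i=1}^k\frac{Li^2-r}{Li^2-r_l}-1\right),\qquad \chi_r\{Li^2\}=\prod_{l=0}^2\frac{r-r_l}{Li^2-r_l}\prod_{\substack{1\le j\le k\\ j\ne i}}\frac{Lj^2-r}{L(j^2-i^2)} .$$

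The weights of the first kind are $O(1/L)$, because $\sum_ii^{-2}<\infty$. Those of the second kind are $O((Li^2)^{-3})$, because

$$\prod_{\substack{1\le j\le k\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2 .$$

Hence $\|\chi_r\|_*\le C/L\le C\eta^2$.

Let $\kappa_l$ be the $s$-marginal of $\ell_l(r)\,\lambda(ds,dr)$. Its support and total variation are bounded by constants, and by (B.3) it annihilates cubic polynomials. Lemma B.1(i) gives $\vartheta_l$ with $\hat\vartheta_l=\hat\kappa_l$ on $[-b,b]$ and $\|\vartheta_l\|_*\le Cb^2$. Define a signed measure on $\mathbb R\times\Gamma$ by

$$\vartheta=\sum_{l=0}^2\vartheta_l\otimes\delta_{r_l}+\int(\delta_s\otimes\chi_r)\,\lambda(ds,dr).$$

Then $\|\vartheta\|_*\le C\eta^2$. By (B.4), $\vartheta$ and $\lambda$ agree on all functions (B.2).

*Step 4: symmetrization.* Write $\vartheta=\vartheta^+-\vartheta^-$ for the Jordan decomposition. The positive measures $\lambda_1+\vartheta^-$ and $\lambda_2+\vartheta^+$ agree on (B.2), and in particular have equal mass. Normalize them, and let $Y'$ and $Y''$ be the corresponding mixtures of the vectors $Y_{s,r}$. By Step 1, $Y'$ and $Y''$ have the same $k$-dimensional marginals.

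Let $Y$ be $Y'$ or $-Y''$ with equal probability. Then $Y$ is exchangeable and $k$-wise symmetric about zero. The sum $s+r$ has law $\nu$ under $\lambda_1$ and law $\check\nu$ under $\lambda_2$. Therefore the law of $\bar Y$ is proportional to $\nu+\omega$, where $\omega\ge0$ and $\|\omega\|_*\le C\eta^2$.

For small $c_R$ we have $v=\mathbb E\bar Y^2\ge1/2$ and $\int r\,d|\vartheta|\le1$. By (B.1),

$$\mathbb EN(Y)\le nh(B+1)+12\tau^2=\left(\frac1{16}+\frac3{100}\right)D^2\le\frac{vD^2}4 .$$

Lemma B.3 now shows that $[\nu+\omega]$ is feasible. $\square$
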